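# One Layer of Averaging Makes Partition Functions Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin & McCarthy (2022) showed that no algorithm approximates partition functions in a family of energy-based sequence models that expresses every polynomial-time weight function. We show that this expressiveness is unnecessary. We study Transformers of one fixed size, with one layer, one uniform softmax head, embedding dimension 11 and no positional encodings. Their per-token energies are bounded and Lipschitz. In this family, normalizability is $\Sigma^0_2$-complete, and no algorithm computes *any* upper bound on a partition function that is promised to be finite. One member has a partition function that is Turing equivalent to the halting problem. For that model, no asymptotic estimator has a computable convergence rate, and importance sampling has infinite variance under every computable proposal. Computability returns if the attention layer is removed, or if any positive length penalty is added to a normalizable model.

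## 1 Introduction

An energy-based model (EBM) of sequences assigns a weight $\tilde p(\boldsymbol x)$ to each finite string. Turning weights into probabilities requires the **partition function** $Z=\sum_{\boldsymbol x}\tilde p(\boldsymbol x)$. Lin & McCarthy (2022) proved that deterministic and randomized algorithms both fail to approximate $Z$ within a constant factor, provided that the model family is **EC-complete**, meaning that it can express every polynomial-time weight function.

Their hard models put a large weight on one string, the halting trace of a Turing machine. Their Transformer implementation has one encoder layer, four decoder layers, hard attention, extra decoding steps, and a positional encoding that grows like $2^n$. An ordinary softmax Transformer that adds up bounded token scores cannot build such spikes on arbitrarily long strings. One might therefore hope that ordinary architectures avoid the problem.

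We show that a single softmax layer already has the problem, in a stronger form (Theorem 1). The improvement has three parts.

- **A weaker model.** EC-completeness is replaced by one fixed architecture whose attention only averages the tokens seen so far.
- **A stronger impossibility.** Constant-factor inapproximability becomes the absence of any computable upper bound on $Z$.
- **A noncomputable instance.** The single hard model of Lin & McCarthy has $Z\in\{1,2\}$, with the value independent of ZFC. Ours has a noncomputable $Z$. This rules out guarantees for all randomized asymptotic estimators, a case that they left open.

For unrestricted polynomial-time weights, the last two statements can be obtained by standard coding arguments. The difficulty is to obtain them when every string has positive weight and the network cannot make a sharp test. We do so by writing $Z$ as the time that a random walk spends near the origin. A counter machine controls whether the walk keeps coming back.

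§2 defines the models, and §3 presents the main theorem. §§4–6 derive its consequences for estimation and model selection. §7 gives a remedy, and §8 discusses earlier work. Results that are only sketched in the main text are proved in full in Appendices B–E.

## 2 Background

### 2.1 Energy-based sequence models

Let $V$ be a finite vocabulary and $\tilde p:V^*\to\mathbb R_{\ge0}$. We write $Z_n=\sum_{|\boldsymbol x|=n}\tilde p(\boldsymbol x)$, so that $Z=\sum_{n\ge0}Z_n$. The model is **normalizable** if $0<Z<\infty$.

For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. We put $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

### 2.2 Averaging EBMs

An **averaging EBM** $\boldsymbol\theta$ consists of an embedding $h:V\cup\{\mathrm{BOS}\}\to\mathbb Q^d$, a matrix $W\in\mathbb Q^{d\times d}$, and a feed-forward ReLU network $f:\mathbb R^d\to\mathbb R$ with rational parameters. For $\boldsymbol x=x_1\dots x_n$ and $x_0=\mathrm{BOS}$, it defines

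$$z_i=h(x_i)+\frac{W}{i+1}\sum_{j=0}^i h(x_j),\qquad \tilde p_{\boldsymbol\theta}(\boldsymbol x)=|V|^{-n}\exp\Big(-\sum_{i=1}^n f(z_i)\Big).\tag{1}$$

This is a one-layer causal softmax Transformer with one head, zero queries and keys, and no layer normalization. The factor $|V|^{-n}$ is the uniform reference weight, and amounts to an output bias of $\ln|V|$. Arithmetic is exact. The **shape** of the model consists of $V$, $d$ and the layer widths of $f$. Its partition function is $Z(\boldsymbol\theta)$.

These models are far from EC-complete. Appending a token changes the weight by a bounded factor. Replacing a token changes it by a factor at most polynomial in $n$.

### 2.3 Computability and estimators

A real number is **computable** if an algorithm approximates it to any requested accuracy. A set is $\Sigma^0_2$ if it is defined by a condition $\exists i\,\forall j\,(\cdots)$ with a decidable inner predicate. Let $\mathcal W_k$ be the $k$-th computably enumerable set. Then $\{k:\mathcal W_k\text{ is finite}\}$ is $\Sigma^0_2$-complete, and so is undecidable even with an oracle for the halting problem (Soare, 1987).

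An **estimator** is a probabilistic Turing machine with rational output. An **asymptotic estimator** also receives an index, such as a sample size, and its output should converge to $Z$ as the index grows.

## 3 Uncomputability without expressiveness: pathological one-layer EBMs

### 3.1 Partition functions as occupation times

Let $F:\mathbb R^9\to\mathbb R^9$ be a ReLU network with rational weights and no biases. The **$F$-walk** starts at $S_0=0$ and has increments $\xi_n=S_n-S_{n-1}\in\{\pm1\}^9$. Given the past, the coordinates of $\xi_n$ are independent, with mean vector

$$\tanh F(u_n),\qquad u_n=S_{n-1}/(n+1).$$

Here $\tanh$ acts coordinatewise.

**Proposition 1.** *From $F$ one can compute an integer $c\ge2000$ and an averaging EBM $\boldsymbol\theta_F$ with $d=11$, whose shape depends only on the layer widths of $F$, such that*

$$\mathbb E\big[e^{-\Lambda}g_n\big]\le Z_n\le e\,\mathbb E[g_n]\quad\text{for all }n\ge0,\tag{2}$$

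*where*

$$g_n=\frac1{n+1}\exp\Big(-\frac{c\|S_n\|^2}{2(n+1)}\Big),\qquad \Lambda=\sum_{n\ge1}\Big(\frac{c\|u_n\|^2}{2n}+\frac{c^2\|u_n\|^4}{12}\Big).$$

*Proof sketch.* The log-probability of a step contains $\sum_j\ln\cosh F_j(u_n)$, which a ReLU network cannot compute. We add outputs to $F$ until its squared norm is exactly $c\|u\|^2$. The missing term is then $c\|u_n\|^2/2$, up to fourth order. Telescoping $c\|S_n\|^2/(2(n+1))$ supplies this quadratic using only piecewise linear energies. □

When $\Lambda$ is finite, $Z$ thus measures the time, on a logarithmic scale, that the walk spends within $O(\sqrt n)$ of the origin.

### 3.2 A fixed architecture with uncomputable partition functions

**Theorem 1.** *There is a shape with $d=11$ such that the family $\boldsymbol\Theta$ of averaging EBMs of that shape has the following properties.*

*(a) The set of normalizable $\boldsymbol\theta\in\boldsymbol\Theta$ is $\Sigma^0_2$-complete.*

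*(b) No algorithm halts on every normalizable $\boldsymbol\theta\in\boldsymbol\Theta$ with a rational output $U\ge Z(\boldsymbol\theta)$.*

*(c) Some normalizable $\boldsymbol\theta_*\in\boldsymbol\Theta$ has a partition function that is Turing equivalent to the halting problem.*

*Proof sketch.* We choose $F$ so that, far from the origin, the walk grows like $n^{0.6}$ and simulates a counter machine. The machine can ring an alarm. Ambiguous states of the simulation also ring it. Enough alarms stop the growth, after which the scale $\sqrt n$ catches up with the walk.

If every run of the machine rings infinitely often, the walk keeps returning and $Z=\infty$. Otherwise it escapes and $Z<\infty$. This gives (a), which implies (b). For (c), each halting computation contributes a known amount to the tail of $\sum_nZ_n$ beyond its halting time. □

One layer is the least possible depth. If $W=0$, then $Z$ is a geometric series with ratio $|V|^{-1}\sum_{x\in V}e^{-f(h(x))}$, and can be computed whenever it is finite.

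Lin & McCarthy (2022, footnote 10) ask for the largest embedding dimension that is free of uncomputability. For architecture (1), with the vocabulary and feed-forward network chosen independently of $d$, it is at most 10.

## 4 Randomized algorithms cannot even bound Z

**Corollary 1.** *Let $K,\delta:\boldsymbol\Theta\to\mathbb Q_{>0}$ be computable. No estimator $\hat Z$ halts almost surely and satisfies*

$$\mathbb P\big(K(\boldsymbol\theta)\hat Z(\boldsymbol\theta)\ge Z(\boldsymbol\theta)\big)\ge\delta(\boldsymbol\theta)$$

*on every normalizable $\boldsymbol\theta\in\boldsymbol\Theta$.*

*Proof.* Enumerate halting executions until their total probability exceeds $1-\delta(\boldsymbol\theta)$. One of them satisfies the inequality. The largest output, multiplied by $K(\boldsymbol\theta)$, contradicts Theorem 1(b). □

An estimator that halts on every random tape has finitely many executions, and its largest output bounds its mean. So its mean cannot be guaranteed to lie within a computable factor of $Z$ either.

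These statements imply Lemma 1 and Theorem 4 of Lin & McCarthy (2022). Encode tokens as bit blocks, and round each weight (1) to a rational within a factor of 2. The resulting weights are computable in polynomial time, so every EC-complete family expresses them.

## 5 No asymptotic estimator has a computable rate

Write $Z_*=Z(\boldsymbol\theta_*)$ and $\tilde p_*=\tilde p_{\boldsymbol\theta_*}$. The next two results also apply to estimators designed for this one model.

### 5.1 General estimators

**Corollary 2.** *No estimator, given a rational $\epsilon>0$, returns a value within $\epsilon$ of $Z_*$ with probability above $1/2$. Hence no asymptotic estimator of $Z_*$ has a computable rate of convergence in probability. Every unbiased estimator of $Z_*$ that halts almost surely has infinite variance.*

*Proof.* We use the majority argument of de Leeuw et al. (1956). Search for finitely many halting executions whose total probability exceeds $1/2$ and whose outputs are pairwise within $2\epsilon$. The search succeeds, and any set it finds contains an accurate output. This computes $Z_*$ within $3\epsilon$, contrary to Theorem 1(c).

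A computable rate would give such an estimator. So would an unbiased estimator of finite variance: hard-wire a variance bound, average independent copies, and apply Chebyshev's inequality. □

### 5.2 Rejection and importance sampling

Lin & McCarthy (2022, Theorems 5 and 6) give a model for which bounds on the rejection constant and on the importance sampling variance cannot be proved. For $\boldsymbol\theta_*$, both quantities are infinite.

**Corollary 3.** *For every computable probability distribution $q$ on $V^*$,*

$$\sum_{\boldsymbol x}\frac{\tilde p_*(\boldsymbol x)^2}{q(\boldsymbol x)}=\infty\qquad\text{and}\qquad\sup_{\boldsymbol x}\frac{\tilde p_*(\boldsymbol x)}{q(\boldsymbol x)}=\infty.$$

*Proof.* If the sum is at most an integer $B$, Cauchy–Schwarz gives $\sum_{n\ge N}Z_n\le\sqrt{B\,q(|\boldsymbol x|\ge N)}$. This bound is computable and tends to zero, so $Z_*$ would be computable. The sum is at most $Z_*$ times the supremum, which gives the second claim. □

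## 6 Model selection remains undecidable

For rational $t>0$, let $\boldsymbol\theta_t\in\boldsymbol\Theta$ have $f\equiv t$. It is a uniform unigram model with geometric length.

**Corollary 4.** *No algorithm decides, given $t$, which of $\boldsymbol\theta_*$ and $\boldsymbol\theta_t$ gives the empty string the higher probability.*

*Proof.* The two probabilities are $1/Z_*$ and $1-e^{-t}$. Bisection on $t$ would compute $Z_*$. □

## 7 A palliative: length penalties

The hard models lie on the boundary of normalizability. Moving off that boundary by any known amount removes the difficulty.

**Theorem 2.** *From an averaging EBM $\boldsymbol\theta$ of any shape, one can compute $C$ such that, if $\boldsymbol\theta$ is normalizable, then*

$$Z_n\le\exp\big(C\sqrt n\,\ln(n+1)\big)\quad\text{for all }n.$$

*Consequently, one algorithm computes $\sum_{\boldsymbol x}\tilde p_{\boldsymbol\theta}(\boldsymbol x)e^{-\beta|\boldsymbol x|}$ to any accuracy, given a normalizable $\boldsymbol\theta$ and a rational $\beta>0$.*

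*Proof sketch.* Interleaving strings with similar prefix counts nearly preserves their running averages. A single overly large $Z_n$ would therefore make $Z_{tn}$ grow exponentially in $t$. □

This remedy keeps both infinite support and global normalization, although it promises nothing about efficiency. It fails in EC-complete families, where the weight of a halting trace can be raised to cancel the penalty.

## 8 Related work

The closest result is that of Lin & McCarthy (2022), with which Table A.1 compares ours. Earlier, Chen et al. (2018) proved that consistency of recurrent language models is undecidable. Autoregressive softmax Transformers with bounded inputs, in contrast, always have total mass one on finite strings (Du et al., 2023).

Several recent papers obtain undecidability for small Transformers. Sälzer et al. (2025) prove that emptiness is undecidable with two unmasked uniform layers and no positional encodings, and that one layer does not suffice in their setting. Yang et al. (2026) prove undecidability of emptiness for depth-two C-RASP. Jiang et al. (2025) simulate counter machines with softmax Transformers and chain of thought, and a recent preprint (arXiv:2612.39772) gives one-layer simulations with one generated token per machine step. These constructions use an exact acceptance test or follow one decoded string. They do not control the sum of the weights (1) over all strings. The low sensitivity of softmax Transformers, which obstructs a direct transfer, is quantified by Hahn (2020) and Qiao et al. (2026).

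Our proof borrows several ideas. Gamarnik (2002) embeds counter machines in constrained random walks and obtains undecidability from return times. His walks test counters exactly at the boundary of an orthant, whereas ours allow every increment at every step. The two-phase clock follows Branicky (1995). Controlling a counter machine from every initial configuration is an idea from the study of mortality (Blondel et al., 2001). Comparing a reinforced walk with a differential equation is the method of stochastic approximation (Pemantle, 2007). The map $z\mapsto(z_+,z_-)$ is the concatenated ReLU (Shang et al., 2016). To our knowledge, the new ingredients are Proposition 1 and the normalizability criterion of Proposition 2 (Appendix D).

## 9 Conclusion and future work

A running average followed by a ReLU network is enough to make a partition function noncomputable. Bounded token energies, soft attention and small depth do not prevent this.

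The construction has limits. Its vocabulary and feed-forward network are fixed but very large. It uses exact arithmetic and, as Theorem 2 shows, an exactly tuned length factor. We do not know the least embedding dimension or vocabulary size for which Theorem 1 holds, or whether it holds without the causal mask.

## A Summary of results

| | Lin & McCarthy (2022) | This paper |
|---|---|---|
| Transformer | five layers, hard attention, unbounded positional encodings | one uniform softmax layer, no positional encodings, $d=11$ |
| Approximating $Z$ | no constant factor | no computable upper bound |
| Single hard model | $Z\in\{1,2\}$, independent of ZFC | $Z$ Turing equivalent to the halting problem |
| Importance sampling | no provable variance bound | infinite variance |
| General randomized asymptotic estimators | open | no computable rate |

Table A.1: Comparison of the negative results.

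## B Proof of Proposition 1

**Lemma 1.** *From $F$ one can compute an integer $c\ge2000$ and a bias-free rational ReLU network $\hat F:\mathbb R^9\to\mathbb R^D$ whose first nine outputs are $F$, and which satisfies $\|\hat F(u)\|^2=c\|u\|^2$. Its layer widths depend only on those of $F$.*

*Proof.* Write $F$ as a composition of rational linear maps and the norm-preserving map $\sigma(z)=(z_+,z_-)$. By induction, we extend each partial composition $P$ to a pair $(P,P')$ of squared norm $c'\|u\|^2$, with $c'$ an integer. The identity needs no extension.

If the next map is $\sigma$, use $(\sigma P,P')$. If it is a matrix $A$ with $m$ columns, choose an integer $t$ for which $t^2I-A^\top A$ is positive definite. Gaussian elimination writes this matrix as $\sum_{i=1}^m\delta_il_il_i^\top$, with rational vectors $l_i$ and positive rationals $\delta_i$. By Lagrange's theorem, each $\delta_i$ is a sum of four rational squares. So a rational matrix $B$ with $4m$ rows satisfies $A^\top A+B^\top B=t^2I$. The extension $(AP,BP,tP')$ has squared norm $t^2c'\|u\|^2$.

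Finally append $45u$, which adds $2025$ to the constant. □

*Proof of Proposition 1.* Take $V=\{\pm1\}^D$, and give the tokens distinct integer labels $\mathrm{id}(x)$. Let $\xi(x)$ be the first nine coordinates of $x$. Put

$$h(x)=(\xi(x),0,\mathrm{id}(x)),\qquad h(\mathrm{BOS})=(0,1,0),$$

and let $W$ project onto the first ten coordinates. With $\xi_n=\xi(x_n)$ and $S_n=\sum_{i\le n}\xi_i$, we have

$$z_n=\Big(\xi_n+\frac{S_n}{n+1},\ \frac1{n+1},\ \mathrm{id}(x_n)\Big).$$

A ReLU network recovers $x_n$ from its label by piecewise linear interpolation. It can also multiply a number $y\in[-B,B]$ by a sign $\sigma$, because $\sigma y=|y+B\sigma|-B$. It can therefore compute $u_n=S_n/(n+1)-\xi_n/(n+1)$, and then

$$f(z_n)=-\langle\hat F(u_n),x_n\rangle+c\langle u_n,\xi_n\rangle+\frac{9c/2+1}{n+1}.$$

All multiplied numbers are bounded, since $|u_n|\le1$. The widths of this network depend only on those of $F$.

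Let $\Phi_n=c\|S_n\|^2/(2(n+1))$. Expanding $\|S_{n-1}+\xi_n\|^2$ gives

$$\Phi_n-\Phi_{n-1}=c\langle u_n,\xi_n\rangle+\frac{9c}{2(n+1)}-\frac c2\Big(1+\frac1n\Big)\|u_n\|^2.$$

Draw an infinite token sequence according to

$$\mathbb P(x_n\mid x_{<n})=2^{-D}e^{\langle\hat F(u_n),x_n\rangle}\Big/\prod_j\cosh\hat F_j(u_n).$$

Then $S_n$ is the $F$-walk, and

$$2^{-D}e^{-f(z_n)}=\mathbb P(x_n\mid x_{<n})\exp\Big(\Phi_{n-1}-\Phi_n-\frac1{n+1}-\ell_n\Big),$$

where $\ell_n=\frac c2(1+\frac1n)\|u_n\|^2-\sum_j\ln\cosh\hat F_j(u_n)$. Lemma 1 and the inequalities $z^2/2-z^4/12\le\ln\cosh z\le z^2/2$ give

$$0\le\ell_n\le\frac{c\|u_n\|^2}{2n}+\frac{c^2\|u_n\|^4}{12}.$$

Multiply over positions and sum over strings of length $n$. Since $\exp(-\sum_{i=1}^n\frac1{i+1})$ lies between $\frac1{n+1}$ and $\frac e{n+1}$, we obtain (2). □

## C Counter machines as vector fields

### C.1 Machines with an alarm

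A **machine** has a finite state set $Q$ and two counters $y_1,y_2\in\mathbb Z$. The **case** of a configuration $(q,y_1,y_2)$ is $\tau=(q,\sigma_1,\sigma_2)$, where $\sigma_l=1$ if $y_l>0$ and $\sigma_l=-1$ otherwise. Each case specifies a state $\mathrm{next}(\tau)$ and an increment $\Delta(\tau)\in\mathbb Z^2$, and either **rings** or is **silent**. A **run** is the infinite sequence of steps from an arbitrary configuration.

**Lemma 2.** *(a) There is a computable sequence of machines $\mathcal A_k$, differing only in their increments, such that every run of $\mathcal A_k$ rings infinitely often if $\mathcal W_k$ is infinite, and finitely often otherwise.*

*(b) There are a machine $\mathcal A_*$ and a computable sequence of its configurations such that the run from the $k$-th one rings infinitely often if program $k$ halts, and never rings otherwise.*

*Proof.* We first use finitely many registers with values in $\mathbb N$. For (a), repeat the following forever:

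1. Increase a register $j$ and clear the others.
2. Add $k$ to an input register.
3. Without changing $j$, test whether a new element enters $\mathcal W_k$ at stage $j$, and ring if so.

The test is primitive recursive. It can thus be written with nested loops, each counting down a private register that its body does not change. From any instruction and any register contents, the program therefore reaches step 1, and then tests all sufficiently large $j$.

For (b), simulate the program whose index is in the input register, and ring forever once it halts.

Now apply the encoding of Minsky (1967). The registers are the exponents of fixed primes in $y_1>0$, and $y_2=0$ between instructions. Every positive integer represents some register contents. An instruction becomes a multiplication, or a divisibility test and division. Assigning the prime 2 to the input register makes $k$ appear only as an increment $2^k$.

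Each such operation is a bounded sequence of loops, and each loop counts one counter down until it is not positive. The operation therefore terminates from any intermediate configuration. Precede each instruction by a routine that brings $y_2$ to zero and raises $y_1$ until it is positive. Then every run eventually simulates the register program. □

### C.2 The vector field

Fix a machine. In Appendices C and D, constants written $C$ or $O(\cdot)$ depend only on the machine.

A point of $\mathbb R^9$ is written $s=(w,r)$, where $w=(\zeta,a,b,v)\in(\mathbb R^2)^4$. The component $\zeta$ is a clock, $a$ stores a case, $b$ stores a state, $v$ stores the counters, and $r$ accumulates alarms.

Label the states and cases by distinct integers in $\{1,\dots,L\}$. For a label $j$, put

$$\mathbf d_j=(1,j/L),\qquad\varphi_j(a)=\big(a_1-2|La_2-ja_1|\big)_+.$$

Each $\varphi_j$ is $5L$-Lipschitz, $\varphi_j(\mathbf d_j)=1$, and at most one $\varphi_j$ is positive at any point. For $\tau=(q,\sigma_1,\sigma_2)$, put

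$$\chi_\tau(w)=\min\{\varphi_q(b),(\sigma_1v_1)_+,(\sigma_2v_2)_+\}.$$

At most one $\chi_\tau$ is positive at any point.

Choose an integer $\mu\ge1$ so large that

$$\kappa:=\int_0^\pi e^{-\mu(\pi-t)}\sin t\,dt=\frac{1+e^{-\mu\pi}}{1+\mu^2}\ge40Le^{-\mu\pi}.$$

Note that $\kappa\le1$. Choose integers $K_1\ge4e^{\mu\pi}/\kappa$ and $K_2\ge8K_1e^{\mu\pi}$, and put $\gamma=1/(4K_1)\le\kappa/2$. Define $G:\mathbb R^8\to\mathbb R^8$ and $H:\mathbb R^8\to\mathbb R_{\ge0}$ by

$$\begin{aligned}
G_\zeta&=(-\zeta_2,\zeta_1),\\
G_a&=-\mu a+\textstyle\sum_\tau\min\{(\zeta_2)_+,K_2\chi_\tau(w)\}\,\mathbf d_\tau,\\
G_b&=-\mu b+\textstyle\sum_\tau\min\{(\zeta_2)_-,K_2\varphi_\tau(a)\}\,\mathbf d_{\mathrm{next}(\tau)},\\
G_v&=\textstyle\sum_\tau\min\{(\zeta_2)_-,K_2\varphi_\tau(a)\}\,\Delta(\tau),\\
H&=\big((\zeta_2)_+-K_1\textstyle\sum_{\tau\text{ silent}}\chi_\tau(w)\big)_+.
\end{aligned}$$

Both maps are Lipschitz and positively homogeneous. Compute a rational $\omega\in(0,1]$ with $\omega\max\{|G(w)|,H(w)\}\le|w|/100$ for all $w$. Put

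$$\lambda=0.05/\omega,\qquad\Gamma(w,r)=\big(G(w),\,H(w)+\lambda r_+\big).$$

The network $F=(F_w,F_r)$ of the machine is

$$\begin{aligned}
F_w&=\mathrm{clip}\big(0.6w+\omega G(w),\ (2|w|-r)_+\big),\\
F_r&=\min\big\{0.6r+0.05r_++\omega H(w),\ (6|w|-r)_+\big\},
\end{aligned}$$

where $\mathrm{clip}(\cdot,t)$ truncates each coordinate to $[-t,t]$. It is built from rational linear maps, minima and maxima, so it is a bias-free ReLU network.

Let $\mathcal K=\{(w,r):r\ge|w|\}$. The definitions give three properties.

- **(F1)** $|F(s)|\le\frac23|s|$ and $|F_w(s)|\le0.61|w|$.
- **(F2)** Outside $\mathcal K$, $F(s)=0.6s+\omega\Gamma(s)$.
- **(F3)** Let $r\ge0$. Then $F_r\ge0$. Moreover, $F_r\ge0.65r$ if $r\le3|w|$; $F_w=0$ if $r\ge2|w|$; and $F_r=0$ if $r\ge6|w|$.

### C.3 Perturbed orbits

An **$\epsilon$-orbit** is a right-continuous, locally bounded path $s:[0,\infty)\to\mathbb R^9$ such that

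$$\Big|s(t')-s(t)-\int_t^{t'}\Gamma(s)\Big|\le\epsilon e^{-\lambda t}\qquad(t'\ge t\ge0).$$

Identify $\zeta$ with $\zeta_1+\mathrm i\zeta_2$. Variation of constants, with the errors summed over unit intervals, gives a number $\zeta_\infty\in\mathbb C$ such that

$$\zeta(t)=\zeta_\infty e^{\mathrm it}+O(\epsilon e^{-\lambda t}),\qquad|a(t)|\le e^{-\mu t}|a(0)|+(1-e^{-\mu t})|\zeta_\infty|+O(\epsilon).\tag{3}$$

The second bound uses that the sum in $G_a$ has at most one nonzero term. The same bound holds for $b$. Since $|G_v|=O(|\zeta|)$, the norm $|w(t)|$ grows at most linearly.

If $\int_0^\infty H=\infty$, then $r\to\infty$, and the term $\lambda r_+$ makes this growth exponential. Hence

$$\int_0^\infty H(w(t))\,dt=\infty\quad\Longrightarrow\quad s(t)\in\mathcal K\text{ for all large }t.\tag{4}$$

Call an orbit **standard** if $\zeta_\infty=1$ and $|a|,|b|\le2$ throughout. A superscript $j$ denotes the value at time $2\pi j$. Put $\epsilon_j=\epsilon e^{-2\pi\lambda j}$ and $I_j=\int_{2\pi j}^{2\pi(j+1)}H$.

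**Lemma 3.** *For a standard $\epsilon$-orbit with $\epsilon$ sufficiently small, $I_j\le3$ for all $j$, and:*

1. *If no silent $\tau$ has $\chi_\tau(w^j)\ge\gamma$, then $I_j\ge1$.*
2. *If $\chi_\tau(w^j)\ge\gamma$, then $\varphi_{\mathrm{next}(\tau)}(b^{j+1})\ge\kappa/2$ and $v^{j+1}=v^j+2\Delta(\tau)+O(\epsilon_j)$.*
3. *If $\tau$ is silent and $\chi_\tau(w^j)\ge\kappa/2$, then $I_j=O(\epsilon_j)$.*

*Proof.* Measure time from $2\pi j$. Then $\zeta_2=\sin t+O(\epsilon_j)$. As $H\le(\zeta_2)_+$, we have $I_j\le3$, and $H=O(\epsilon_j)$ on $[\pi,2\pi]$.

On $[0,\pi]$ we have $(\zeta_2)_-=O(\epsilon_j)$. Thus $b(t)=e^{-\mu t}b^j+O(\epsilon_j)$ and $v(t)=v^j+O(\epsilon_j)$, so

$$e^{-\mu\pi}\chi_\tau(w^j)-O(\epsilon_j)\le\chi_\tau(w(t))\le\chi_\tau(w^j)+O(\epsilon_j).$$

In part 1, the upper bound gives $I_j\ge2-\pi/4-O(\epsilon_j)\ge1$. In part 3, the lower bound gives $K_1\chi_\tau\ge2-O(\epsilon_j)$, so $H=0$ on $[0,\pi]$.

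In part 2, we have $K_2\chi_\tau\ge2-O(\epsilon_j)$ on $[0,\pi]$. There $G_a=-\mu a+(\zeta_2)_+\mathbf d_\tau$, and so

$$a(\pi)=e^{-\mu\pi}a^j+\kappa\mathbf d_\tau+O(\epsilon_j).$$

Hence $\varphi_\tau(a(\pi))\ge\kappa-10Le^{-\mu\pi}-O(\epsilon_j)\ge3\kappa/4-O(\epsilon_j)$.

On $[\pi,2\pi]$ we have $a(t)=e^{-\mu(t-\pi)}a(\pi)+O(\epsilon_j)$, so $K_2\varphi_\tau(a)\ge K_2\kappa e^{-\mu\pi}/2\ge2$. On this interval, therefore,

$$G_b=-\mu b+(\zeta_2)_-\mathbf d_{\mathrm{next}(\tau)},\qquad G_v=(\zeta_2)_-\Delta(\tau).$$

The calculation made for $a$ now gives the claim for $b$. Integrating $G_v$ gives the claim for $v$. □

**Lemma 4.** *Suppose that every run rings infinitely often. Then, for any $\epsilon$, every $\epsilon$-orbit with $\zeta_\infty\ne0$ enters $\mathcal K$.*

*Proof.* Discard a long initial segment of suitable length and divide by $|\zeta_\infty|$. By (3), the result is a standard orbit with $\epsilon$ as small as we wish. By (4), it suffices to rule out $\sum_jI_j<\infty$.

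Suppose that the sum is finite. By Lemma 3(1), there is $j_0$ such that each $j\ge j_0$ has a silent case $\tau_j$ with $\chi_{\tau_j}(w^j)\ge\gamma$. By Lemma 3(2), the state of $\tau_{j+1}$ is $\mathrm{next}(\tau_j)$. The errors $\epsilon_j$ are summable, so for some $\bar v\in\mathbb R^2$,

$$v^j=\bar v+2\sum_{i=j_0}^{j-1}\Delta(\tau_i)+o(1).$$

Both coordinates of $v^j$ have absolute value at least $\gamma$. For large $j$, the $o(1)$ term therefore does not affect their signs.

Define integer counters $y^j=\lceil\bar v/2\rceil+\sum_{i=j_0}^{j-1}\Delta(\tau_i)$. Since $\lceil z\rceil>0$ exactly when $z>0$, we have $y^j_l>0$ exactly when $v^j_l>0$, for large $j$. The cases $\tau_j$ thus eventually form a run that never rings, a contradiction. □

For a configuration $(q,y_1,y_2)$ and an integer $B\ge0$, define its **code** $s^\circ$ by

$$\zeta=(1,0),\quad a=0,\quad b=\mathbf d_q,\quad v=(2y_1-1,2y_2-1),\quad r=-3B-1.$$

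Put $P=|s^\circ|\ge1$.

**Lemma 5.** *There is $\bar\epsilon>0$, depending only on the machine, with the following property. Let $s$ be an $\epsilon$-orbit with $|s(0)-s^\circ|\le\epsilon\le\bar\epsilon/P$. Then $|s(t)|\ge1/3$ for all $t$. Moreover, for the run from $(q,y_1,y_2)$:*

1. *If at most $B$ of its first $J\le\infty$ steps ring, then $s(t)\notin\mathcal K$ for $t<6J$.*
2. *If it rings infinitely often, then $s$ enters $\mathcal K$.*

*Proof.* By (3), $\zeta_\infty=1+O(\epsilon)$, which gives $|s(t)|\ge1/3$.

Continue $s$ to negative times as an exact solution of $\dot s=\Gamma(s)$, and replace it by $s(t-\arg\zeta_\infty)/|\zeta_\infty|$. This shifts time by $O(\epsilon)$. The new path is an $O(\epsilon)$-orbit starting at $s^\circ+O(\epsilon P)$. It is standard by (3), if $\bar\epsilon$ is small.

Let $(q^j,y^j)$ be the configuration after $j$ steps, and let $\tau_j$ be its case. We claim that

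$$\varphi_{q^j}(b^j)\ge\kappa/2,\qquad\big|v^j-(2y^j-(1,1))\big|\le C\epsilon P+C\sum_{i<j}\epsilon_i\le1/2.$$

This holds for $j=0$. At any $j$ it implies $\chi_{\tau_j}(w^j)\ge\kappa/2$, and then Lemma 3(2) gives it for $j+1$.

By Lemma 3, silent steps have $I_j=O(\epsilon_j)$, and ringing steps have $1\le I_j\le3$. Part 2 now follows from (4).

For part 1, consider a first time $t\le2\pi J$ at which $r(t)\ge0$. Before it, the term $\lambda r_+$ vanishes. So $r(t)\le-3B-1+3B+O(\epsilon P)<0$, which is absurd. Undoing the small time shift gives the claim for $t<6J$. □

## D The random walk of a machine

Let $S_n$ be the $F$-walk of a fixed machine, with natural filtration $(\mathcal F_n)$. The quantities $Z$ and $Z_n$ refer to $\boldsymbol\theta_F$.

### D.1 Growth and noise

The martingale $M_n=S_n-\sum_{i\le n}\tanh F(u_i)$ has bounded increments, with conditional variance at most 1 in each coordinate. Doob's inequality gives

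$$\mathbb P\Big(\max_{n\le m\le n'}|M_m-M_n|>A\ \Big|\ \mathcal F_n\Big)\le9n'/A^2.\tag{5}$$

We also use the following fact about nonnegative sequences indexed by $m\ge n\ge1$. It follows by induction from $\sum_{i=1}^m i^{-0.3}\le m^{0.7}/0.7$.

$$\text{If }\ a_m\le A\Big(\frac mn\Big)^{0.7}+\frac23\sum_{i=n}^{m-1}\frac{a_i}{i+2}\ \text{ for each }m,\ \text{ then }\ a_m\le21A\Big(\frac mn\Big)^{0.7}.\tag{6}$$

By Azuma's inequality, the $L^4$ norm of $|M_m|$ is $O(\sqrt m)$. Applying (F1) and (6) to the $L^4$ norms of $|S_m|$ gives $\mathbb E|u_m|^4=O(m^{-1.2})$. Hence $\mathbb E\Lambda<\infty$. Fix a positive integer $\bar\Lambda\ge\mathbb E\Lambda$.

Call a time $n\ge1$ **calm** if

$$|M_m-M_n|\le A_0\sqrt n\,(m/n)^{0.55}\quad\text{for all }m\ge n.$$

Summing (5) over dyadic intervals bounds the conditional probability of failure by $O(A_0^{-2})$. Fix $A_0$ so that $\mathbb P(n\text{ is calm}\mid\mathcal F_n)\ge1/2$. At a calm time, (6) gives

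$$|S_m|\le C(|S_n|+\sqrt n)(m/n)^{0.7}\qquad(m\ge n).\tag{7}$$

The same argument with $n=1$ and $A_0\to\infty$ shows that $|S_m|=O(m^{0.7})$ almost surely, with a random constant. In particular, almost surely $|S_m|\le m^{3/4}$ for all large $m$.

Given $n$, put $Y(t)=S_{\lfloor ne^t\rfloor}$ and $\eta(t)=Y(t)-Y(0)-\int_0^tF(Y)$. For $m=\lfloor ne^t\rfloor$,

$$|\eta(t)|\le|M_m-M_n|+1+2t+\sum_{n<i\le m}|u_i|^3.\tag{8}$$

Indeed, replacing $\tanh F(u_i)$ by $F(u_i)=F(S_{i-1})/(i+1)$ costs at most $|u_i|^3$. Replacing $1/(i+1)$ by $\ln(i/(i-1))$ costs at most $2/(i+1)$, because $|S_{i-1}|\le i-1$. The last incomplete interval costs at most 1.

For $\rho>0$, define

$$s^{n,\rho}(t)=\rho^{-1}e^{-0.6t/\omega}\,Y(t/\omega)$$

up to and including its first visit to $\mathcal K$. After that visit, continue it as an exact solution of $\dot s=\Gamma(s)$.

**Lemma 6.** *If $n$ is calm and $|S_n|\le n^{3/4}$, then $s^{n,\rho}$ is a $(C\sqrt n/\rho)$-orbit.*

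*Proof.* By (7), $|u_i|\le Cn^{-1/4}(i/n)^{-0.3}$ for $i>n$. So (8) gives $|\eta(t)|\le C\sqrt n\,e^{0.55t}$.

Let $X(t)=e^{-0.6t}Y(t)$. Differentiate the absolutely continuous function $e^{-0.6t}(Y-\eta)$, and use (F2) and homogeneity. Up to the first visit to $\mathcal K$, this gives

$$X(t)=X(0)+\omega\int_0^t\Gamma(X)+e^{-0.6t}\eta(t)+0.6\int_0^te^{-0.6t'}\eta(t')\,dt'.$$

After time $t$, the last two terms change by at most $C\sqrt n\,e^{-0.05t}$. Rescale time by $\omega$ and space by $\rho$. The exact continuation adds no error. □

### D.2 Visits to the cone contribute to Z

**Lemma 7.** *There are an integer $n_1$ and a rational $c_1>0$ with the following property. Suppose that, with probability at least $\alpha>0$, some $n\ge\max(N,n_1)$ has $S_n\in\mathcal K$ and $|S_n|\le n^{3/4}$. Then*

$$\sum_{m\ge N}Z_m\ge\psi(\alpha):=\tfrac14c_1\alpha\,e^{-4\bar\Lambda/\alpha}.$$

*Proof.* It suffices to show that at every such time $n$,

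$$\mathbb P\Big(\sum_{m\ge n}g_m\ge c_1\ \Big|\ \mathcal F_n\Big)\ge\frac12.\tag{9}$$

Indeed, apply (9) at the first such time. Markov's inequality gives $\mathbb P(\Lambda>4\bar\Lambda/\alpha)\le\alpha/4$, and (2) then gives the lemma.

Put $R=|S_n|$. We choose a small $\delta\le1/60$, then a large $R_1\ge1$, and then a large $n_1$.

If $R\le R_1\sqrt n$ and $n$ is calm, then (7) gives $|S_m|=O(\sqrt n)$ on $[n,2n]$. So $\sum_{m=n}^{2n}g_m$ is bounded below by a positive constant, and (9) holds.

Now let $R>R_1\sqrt n$, and put $n'=\lfloor\delta^2R^2/36\rfloor$. Taking $R_1$ large ensures $n'\ge e^{28}n$. By (5), with conditional probability at least $1/2$,

$$\max_{n\le m\le2n'}|M_m-M_n|\le\delta R.$$

We work on this event.

*The walk moves deep into $\mathcal K$.* Consider the solution of $\dot s=F(s)$ with $s(0)=S_n/R$. It starts with $r=1\ge|w|$. By (F1) and (F3), $|w(t)|\le e^{0.61t}$, while $r(t)\ge e^{0.65t}$ for as long as $r\le3|w|$. Since $e^{0.04\cdot28}>3$, at some time $t\le28$ we have $r\ge3|w|$ and $1\le r\le e^{19}$.

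For $n\le m\le e^{28}n$, (6) gives $|S_m|\le CR$. On $[0,28]$, (8) therefore gives

$$|\eta|\le\delta R+C+CR^3/n^2\le2\delta R.$$

The last step uses $\sqrt n\le R\le n^{3/4}$ and $n\ge n_1$. For small $\delta$, Gronwall's inequality keeps $Y/R$ within $1/100$ of the solution. So at some time $m_0\in[n,n']$, the walk is at a point $(w_0,r_0)$ with

$$R/2\le r_0\le CR,\qquad|w_0|\le0.4r_0.$$

*It then stays at scale $R$.* Between any two times in $[m_0,2n']$, the martingale changes by at most $2\delta R\le r_0/15$. By induction, throughout this interval,

$$|w|\le\tfrac7{15}r_0\qquad\text{and}\qquad r\ge\tfrac{14}{15}r_0.$$

The induction continues because, by (F3), these inequalities make the drift of $w$ zero and the drift of $r$ nonnegative. The drift of $r$ vanishes whenever $r\ge3r_0$. Considering the last time at which $r<3r_0$ gives $r\le3r_0+1+r_0/15$.

Thus $|S_m|\le CR=O(\sqrt{n'})$ on $[n',2n']$. So $\sum_{m=n'}^{2n'}g_m$ is bounded below by a positive constant, which proves (9). □

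### D.3 Starting a prescribed run

Let $s^\circ$ be a code of norm $P$, and put $\rho_n=R_2P\sqrt n$ for a large integer $R_2\ge3$. Call $n$ a **launch** of $s^\circ$ if $n$ is calm and $|S_n-\rho_ns^\circ|\le5\sqrt n$.

**Lemma 8.** *There are integers $R_2$ and $C_2$, depending only on the machine, such that the following holds at any launch $n\ge C_2P^8$. The path $s^{n,\rho_n}$ satisfies the hypothesis of Lemma 5, and $|S_m|\le m^{3/4}$ for all $m\ge n$.*

*Proof.* By (7), $|S_m|\le CR_2P^2\sqrt n\,(m/n)^{0.7}$. This is at most $m^{3/4}$ if $C_2$ is large in terms of $R_2$. By Lemma 6, the path is a $C/(R_2P)$-orbit, and it starts within $5/(R_2P)$ of $s^\circ$. Take $R_2\ge\max(C,5)/\bar\epsilon$. □

### D.4 A criterion for normalizability

**Proposition 2.** *$Z<\infty$ if and only if some run of the machine rings finitely often.*

*Proof.* **Suppose that every run rings infinitely often.** Fix $N$, and let $E$ be the event that $S_n\notin\mathcal K$ for all $n\ge N$. We show that $\mathbb P(E)=0$.

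We use the law of the iterated logarithm of Stout (1970): a real martingale $X_n$ with bounded increments and predictable quadratic variation $V_n\to\infty$ satisfies $\limsup X_n/\sqrt{2V_n\ln\ln V_n}=1$ almost surely. Each coordinate of $M$ has conditional increment variance at least $1-\tanh^21$. So almost surely no coordinate of $M_n$ is $O(\sqrt n)$.

Write $\zeta(S_n)$ for the clock coordinates of the walk. Outside $\mathcal K$, their drift is $O(|\zeta(S_n)|/n)$. On $E$, a bound $|\zeta(S_n)|=O(\sqrt n)$ would therefore make the clock coordinates of $M_n$ also $O(\sqrt n)$. Hence, for any constant $R_3$, almost surely on $E$ there are infinitely many $n\ge N$ with

$$|\zeta(S_n)|\ge R_3\sqrt n,\qquad|S_n|\le n^{3/4}.\tag{10}$$

Suppose that a time $n\ge N$ satisfies (10) and is calm. By Lemma 6, $s^{n,\sqrt n}$ is a $C$-orbit. For large $R_3$, (3) gives $\zeta_\infty\ne0$. By Lemma 4, the walk then visits $\mathcal K$ at or after time $n$.

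So $\mathbb P(E\mid\mathcal F_n)\le1/2$ whenever $n\ge N$ satisfies (10). But Lévy's zero–one law gives $\mathbb P(E\mid\mathcal F_n)\to1$ almost surely on $E$. Thus $\mathbb P(E)=0$.

Lemma 7 now applies with $\alpha=1$ for every $N$. The tails of $\sum_nZ_n$ do not tend to zero, so $Z=\infty$.

**Suppose that some run rings only $B<\infty$ times.** Let $s^\circ$ be the code of its initial configuration with this $B$. Put $R'=\sqrt2R_2P^2$ and $n_2=\max(C_2P^8,4R'^2)$. For each integer $R\ge1$, define the random set

$$\mathcal J_R=\{n\ge\max(n_2,4R^2):|S_n|\le R\sqrt n\}.$$

*Probability of a launch.* Condition on $\mathcal F_n$, with $n\in\mathcal J_R$. Compare the next $n$ increments with a law $\mathbb P'$ under which all signs are independent and each increment has mean $(\rho_{2n}s^\circ-S_n)/n$. This mean has norm at most $(R+R')/\sqrt n\le1$. By Chebyshev's inequality, the event

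$$A=\{|S_{2n}-\rho_{2n}s^\circ|\le5\sqrt n\}$$

has $\mathbb P'(A)\ge1-9/25>1/2$.

The relative entropy of a sign of mean $t$ with respect to a sign of mean $\tanh z$ is at most $t^2-tz+\ln\cosh z\le2(t^2+z^2)$. Also, $\mathbb E'\|u_i\|^2\le9(R^2+R'^2+1)/n$ for $n<i\le2n$. By (F1) and the chain rule,

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le200(R^2+R'^2+1).$$

Data processing gives $\mathbb P'(A)\ln(1/\mathbb P(A))\le\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)+\ln2$. Given $\mathcal F_{2n}$, the time $2n$ is calm with probability at least $1/2$. So, given $\mathcal F_n$, the time $2n$ is a launch with probability at least

$$\alpha_R=c_2e^{-400R^2},$$

where $c_2>0$ does not depend on $R$ or $n$.

*Time spent in $\mathcal J_R$.* After such a launch, Lemmas 5 and 8 show that the walk never enters $\mathcal K$, and that

$$|S_m|\ge\tfrac13\rho_{2n}\Big(\frac m{2n}\Big)^{0.6}\ge\sqrt m\,\Big(\frac m{2n}\Big)^{0.1}\qquad(m\ge2n).$$

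Then $\mathcal J_R$ has no element beyond $2R^{10}n$.

Let $T_1=\min\mathcal J_R$, and let $T_{i+1}$ be the first element of $\mathcal J_R$ beyond $2R^{10}T_i$. These are stopping times, and $\mathbb P(T_i<\infty)\le(1-\alpha_R)^{i-1}$. The intervals $[T_i,2R^{10}T_i]$ cover $\mathcal J_R$, so

$$\mathbb E\sum_{n\in\mathcal J_R}\frac1n\le\frac{1+\ln(2R^{10})}{\alpha_R}.$$

*Summation.* For $n\ge n_2$, let $R=\lfloor|S_n|/\sqrt n\rfloor+1$. Since $c\ge2000$, we have $g_n\le n^{-1}e^{-500(R-1)^2}$. Either $n\in\mathcal J_R$ or $R>\sqrt n/2$. The terms of the second kind have a finite deterministic bound on their sum, as do the terms with $n<n_2$. The remaining terms have expected sum at most

$$\sum_{R\ge1}c_2^{-1}\big(1+\ln(2R^{10})\big)\,e^{400R^2-500(R-1)^2}<\infty.$$

By (2), $Z<\infty$. □

## E Proofs of the theorems

*Proof of Theorem 1.* The machines $\mathcal A_k$ of Lemma 2 differ only in their increments, so their networks $F$ have the same layer widths. Pad these networks and that of $\mathcal A_*$ to common widths and depth. Proposition 1 then places all their EBMs in one shape with $d=11$. Let $\boldsymbol\Theta$ be the family of that shape.

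**(a)** A model is normalizable exactly when some integer bounds all its partial sums. The partial sums are computable reals, uniformly in $\boldsymbol\theta$, so this condition is $\Sigma^0_2$. By Lemma 2(a) and Proposition 2, the EBM of $\mathcal A_k$ is normalizable exactly when $\mathcal W_k$ is finite. This EBM is computable from $k$, which proves completeness.

**(b)** Suppose that such an algorithm exists. Then $\boldsymbol\theta$ is normalizable exactly when the algorithm halts on $\boldsymbol\theta$ with a rational output that no partial sum exceeds. Two queries to a halting oracle decide this, contrary to (a).

**(c)** Let $\boldsymbol\theta_*$ be the EBM of $\mathcal A_*$. Some program does not halt, so some run never rings. By Proposition 2, $Z_*<\infty$. A halting oracle decides whether any partial sum exceeds a given rational, and so computes $Z_*$.

Conversely, suppose that we can query approximations to $Z_*$. The constants $n_1,c_1,\bar\Lambda,R_2,C_2$ belong to the one machine $\mathcal A_*$ and may be hard-wired. Given $k$, compute the code $s^\circ$ of the $k$-th configuration with $B=0$. Put $n=\max(n_1,C_2P^8)$, where $P=|s^\circ|$.

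By the choice of $C_2$, $|\rho_ns^\circ|\le n$. So some path of length $n$ ends within distance 1 of $\rho_ns^\circ$. Every sign has conditional probability at least $(1-\tanh1)/2>1/9$. Hence $n$ is a launch with probability at least $\alpha=\frac12\,9^{-9n}$, a number computable from $k$.

Using $Z_*$ and the partial sums, find $N$ such that

$$\sum_{m\ge N}Z_m<\psi(\alpha).$$

We claim that if program $k$ halts, then its run rings within the first $N$ steps. Suppose instead that it halts and that these steps are silent. On a launch at $n$, Lemmas 5 and 8 show that the walk enters $\mathcal K$ at a time $m\ge ne^{6N/\omega}\ge\max(N,n_1)$, with $|S_m|\le m^{3/4}$. Lemma 7 then gives $\sum_{m\ge N}Z_m\ge\psi(\alpha)$, a contradiction.

Simulating $N$ steps of $\mathcal A_*$ therefore decides whether program $k$ halts. □

*Proof of Theorem 2.* Here all constants are computable from $\boldsymbol\theta$. We have $Z_0=1$. Fix $n\ge1$ and put $k=\lceil\sqrt n\rceil$.

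Classify strings of length $n$ by the token counts of their prefixes of lengths $k,2k,\dots$. There are at most $(n+1)^{|V|\sqrt n}$ classes. So some class has total weight

$$Z'\ge Z_n(n+1)^{-|V|\sqrt n}.$$

Within a class, the embedding sums of any two prefixes of equal length differ by $O(k)$.

Take strings $\boldsymbol x^1,\dots,\boldsymbol x^t$ from this class, and interleave them as

$$\boldsymbol y=x^1_1\dots x^t_1\ x^1_2\dots x^t_2\ \cdots\ x^1_n\dots x^t_n.$$

The token $x^j_i$ has position $m=t(i-1)+j$ in $\boldsymbol y$, and $m+1=t(i+1)+O(t)$. Moreover,

$$\sum_{l=0}^mh(y_l)=t\sum_{l=0}^ih(x^j_l)+O(tk).$$

Running averages are bounded. Dividing by $t(i+1)$ therefore shows that the running averages at this token in $\boldsymbol y$ and in $\boldsymbol x^j$ differ by $O(k/(i+1))$. Since $f$ is Lipschitz,

$$\tilde p_{\boldsymbol\theta}(\boldsymbol y)\ge e^{-Ctk\ln(n+1)}\prod_{j=1}^t\tilde p_{\boldsymbol\theta}(\boldsymbol x^j).$$

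Interleaving is injective, so $Z_{tn}\ge\big(Z'e^{-Ck\ln(n+1)}\big)^t$. If $\boldsymbol\theta$ is normalizable, then $Z_{tn}\to0$ as $t\to\infty$. Hence $Z'\le e^{Ck\ln(n+1)}$, which gives the stated bound on $Z_n$.

For $\beta>0$, this bound yields computable bounds, tending to zero, on the tails of $\sum_nZ_ne^{-\beta n}$. A finite partial sum then gives any requested accuracy. □
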